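# Adaptive Markov Chain Monte Carlo: Limit Laws and Optimal Control

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A Markov chain Monte Carlo (MCMC) sampler estimates $\pi(f)$ by an average along its path. After $n$ iterations the error is $S_n/n$, where

$$S_n=\sum_{k=1}^n\{f(X_k)-\pi(f)\}.$$

One usually has a family $\{P_\theta,\theta\in\Theta\}$ of $\pi$-invariant kernels, for instance random walk Metropolis kernels indexed by the scale of the proposal. An adaptive algorithm draws $X_{n+1}$ from $P_{\theta_n}(X_n,\cdot)$ and revises the parameter during the run, by at most $\gamma_n$ at iteration $n$.

Atchadé, Fort, Moulines and Priouret (2011) make two observations about this scheme. It resembles a Markov decision process with action $\theta$, although the appropriate reward is unclear. And, as they show on a two-point space, a parameter that reacts to the current state can bias the sampler. Taken together, these observations suggest using that bias as a control: a vanishing bias could be aimed against the error accumulated so far. We therefore ask: *given the kernels and the speed $\gamma_n$, which limit laws can adaptation give to the error, and which is the best?*

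The existing distributional theory covers slow adaptation. If $\theta_n\to\theta_\star$ and $\sum_{k\le n}\gamma_k=o(\sqrt n)$, then under ergodicity and regularity conditions $S_n/\sqrt n$ has the same Gaussian limit as under $P_{\theta_\star}$. See Andrieu and Moulines (2006), Laitinen and Vihola (2024, Theorem 9 and Lemma 18) and, for interacting chains, Fort et al. (2014). The effect of adaptation is a negligible remainder in the first two of these works. It is also known that feedback can reduce Monte Carlo error, through online thinning (Dwivedi et al., 2019) or self-repellent and self-balancing transitions (Doshi et al., 2023; Ding and Anantharam, 2026; Hu et al., 2026; McNulty and Raban, 2026). These papers study particular samplers, whose transitions need not preserve $\pi$. We know of no description of the laws that adaptation among $\pi$-invariant kernels can produce.

We give such a description, for speeds that include $\gamma_n=cn^{-s}$, $0<s\le1/2$. Its simplest case concerns a real function $f$, a real parameter, and algorithms with $\theta_n\to\theta_\star$. Let $\sigma^2$ be the asymptotic variance under $P_{\theta_\star}$, let $\hat f_\theta$ solve the Poisson equation, and set

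$$\kappa=\min_{c\in\mathbb R}\pi\big(|\partial_\theta\hat f_{\theta_\star}-c|\big).$$

For $s<1/2$, the possible limits of $\gamma_nS_n$ are **exactly the densities whose logarithm is $2\kappa/\sigma^2$-Lipschitz**. When $\kappa>0$ the best one is a Laplace law, and the optimal root mean square error is

$$\frac{\sigma^2}{\sqrt2\,\kappa}\,\frac1{n\gamma_n},$$

which is of smaller order than under any fixed kernel. At $s=1/2$ the same densities appear, multiplied by a Gaussian factor. The general theorem treats vector functions, vector parameters, and parameters that never settle. It reduces the decision process to a controlled diffusion with an explicit Hamiltonian.

The restrictions we obtain bind every algorithm with the given speed. The algorithms attaining them use $\pi(f)$ and the Poisson solutions, so they are benchmarks and not practical samplers.

Several tools are borrowed. The martingale decomposition is that of Andrieu and Moulines (2006) and Atchadé et al. (2011). Perturbed test functions are classical (Kushner, 1990), as is the description of stationary controlled processes by an adjoint equation (Stockbridge, 1990). Our inf–max formula is modelled on the formula for Mañé's critical value in Contreras et al. (1998). Bang-bang control of a Brownian motion with bounded drift goes back to Beneš (1974).

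Section 2 fixes the framework. Section 3 describes the limit laws and Section 4 the optimal error. Examples follow in Section 5. Proofs are in Section 6 and technical lemmas in Section 7.

## 2 Algorithms

Let $\Theta\subset\mathbb R^m$ be compact and convex, with non-empty interior. Fix a norm $\|\cdot\|$ on $\mathbb R^m$, with dual norm $\|\cdot\|_*$ and closed unit ball $U$.

An *admissible algorithm* is an $\mathsf X\times\Theta$-valued process $\{(X_n,\theta_n)\}$, adapted to a filtration $\{\mathcal F_n\}$, such that

$$\mathbb P(X_{n+1}\in\cdot\mid\mathcal F_n)=P_{\theta_n}(X_n,\cdot),\qquad\|\theta_n-\theta_{n-1}\|\le\gamma_n,\qquad\mathbb E[V(X_0)]<\infty,$$

where $V$ is given by H1 below. The update may use the whole past and extra randomization. Stochastic approximation schemes with bounded increments, such as the tuning of an acceptance rate, are of this type.

Let $A$ be a non-empty closed convex subset of $\Theta$. An admissible algorithm *approaches* $A$ if $\operatorname{dist}(\theta_n,A)\to0$ in probability. The choice $A=\Theta$ imposes nothing, and $A=\{\theta_\star\}$ selects the convergent algorithms.

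## 3 Limit laws of the error

### 3.1 Notations and assumptions

For $V\ge1$, let $\mathcal L_V$ be the space of measurable functions with $|g|_V=\sup|g|/V<\infty$, and let $\|\cdot\|_V$ be the dual norm on measures. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$.

**H1** $\pi P_\theta=\pi$ for all $\theta$. There are $V:\mathsf X\to[1,\infty)$, $\rho<1$ and $C<\infty$ such that, for all $\theta,x,n$,
$$P_\theta V\le\rho V+C,\qquad\|P_\theta^n(x,\cdot)-\pi\|_V\le C\rho^nV(x).$$

**H2** For each $\beta\in(0,1)$, the map $\theta\mapsto P_\theta$ is continuously differentiable in the operator norm of $\mathcal L_{V^\beta}$.

For $\pi$-invariant kernels, H1 follows from the drift and minorization condition B1 of Atchadé et al. (2011).

Let $f:\mathsf X\to\mathbb R^d$ be centred, so that $\pi(f)=0$. Define

$$\hat f_\theta=\sum_{j\ge0}P_\theta^jf,\qquad G_\theta=\partial_\theta\hat f_\theta:\mathsf X\to\mathbb R^{d\times m},$$
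$$\Gamma_\theta=P_\theta(\hat f_\theta\hat f_\theta^{\mathsf T})-(P_\theta\hat f_\theta)(P_\theta\hat f_\theta)^{\mathsf T},\qquad\Sigma_\theta=\pi(\Gamma_\theta).$$

Thus $\Sigma_\theta$ is the asymptotic covariance under $P_\theta$.

**H3** $f\in\mathcal L_{V^\alpha}$ for some $\alpha\in(0,1/2)$, and $\Sigma_\theta$ is positive definite for all $\theta$.

We have $\hat f_\theta=(I-P_\theta+\Pi)^{-1}f$, where $\Pi g=\pi(g)$. Hence $G_\theta$ exists, is continuous in $\mathcal L_{V^\alpha}$, and satisfies $\pi(G_\theta)=0$. Likewise $\Gamma_\theta$ is continuous in $\mathcal L_{V^{2\alpha}}$.

**H4** $\gamma_n\downarrow0$ and $\gamma_{n+1}^{-2}-\gamma_n^{-2}\to\omega\in[0,\infty)$.

For $\gamma_n=c/\sqrt n$ we get $\omega=c^{-2}$. For $\gamma_n=cn^{-s}$ with $0<s<1/2$, and for negative powers of $\log n$, we get $\omega=0$.

### 3.2 Main result

For $y\in\mathbb R^d$ and a symmetric matrix $M$, set

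$$\mathcal H_A(y,M)=\inf_{\varphi\in C^\infty(\mathbb R^m)}\ \max_{\theta\in A}\Big\{\pi\big(\|G_\theta^{\mathsf T}y+\nabla\varphi(\theta)\|_*\big)+\tfrac12\operatorname{tr}(M\Sigma_\theta)\Big\}.\tag{1}$$

A Poisson solution is determined only up to a constant $\varphi(\theta)$, and (1) optimizes over this choice.

The function $\mathcal H_A$ is finite and sublinear. So there is a unique compact convex set $\mathcal K_A$ of pairs $(b,a)$, with $b\in\mathbb R^d$ and $a$ symmetric, such that

$$\mathcal H_A(y,M)=\max_{(b,a)\in\mathcal K_A}\big\{y\cdot b+\tfrac12\operatorname{tr}(Ma)\big\}.$$

This set increases with $A$ and contains $(0,\Sigma_\theta)$ for $\theta\in A$. Taking $y=0$ shows that its matrices $a$ lie in the convex hull of $\{\Sigma_\theta,\theta\in A\}$. They are therefore uniformly positive definite.

**Theorem 3.1.** *Assume H1–H4. For a probability measure $\nu$ on $\mathbb R^d$, the following are equivalent.*

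*(i) For some admissible algorithm approaching $A$, $\gamma_nS_n$ converges in distribution to $\nu$.*

*(ii) For all $\psi\in C_c^\infty(\mathbb R^d)$,*
$$\int\Big\{\mathcal H_A(\nabla\psi,\nabla^2\psi)-\frac\omega2z\cdot\nabla\psi\Big\}\,\nu(dz)\ge0.$$

*(iii) There is a measurable map $(b,a):\mathbb R^d\to\mathcal K_A$ such that, for all $\psi\in C_c^\infty(\mathbb R^d)$,*
$$\int\Big\{\Big(b(z)-\frac\omega2z\Big)\cdot\nabla\psi+\tfrac12\operatorname{tr}\big(a(z)\nabla^2\psi\big)\Big\}\,\nu(dz)=0.\tag{2}$$

Denote by $\mathcal N_A$ the set of these laws. By (2), they are the equilibria of a diffusion whose controller picks a drift and a covariance in $\mathcal K_A$.

Call $f$ *steerable on $A$* if there is no $y\neq0$ such that $G_\theta^{\mathsf T}y=0$ $\pi$-a.e. for every $\theta\in A$.

**Proposition 3.2.** *Assume H1–H4. If $f$ is steerable on $A$, then $\mathcal K_A\supset\{|b|\le\delta\}\times\{a_0\}$ for some $\delta>0$ and some $a_0$. When $\omega=0$, $\mathcal N_A$ is non-empty if and only if $f$ is steerable on $A$.*

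### 3.3 Real-valued functions

For $d=1$, write $\sigma_\theta^2=\Sigma_\theta$ and

$$\kappa_\theta=\min_{c\in\mathbb R^m}\pi\big(\|\nabla_\theta\hat f_\theta-c\|_*\big),\qquad\Lambda_\theta=2\kappa_\theta/\sigma_\theta^2.$$

**Corollary 3.3.** *Assume H1–H4 and $d=1$.*

*(i) $\mathcal N_A$ consists of the probability densities proportional to*
$$\frac1{a(z)}\exp\int_0^z\frac{2b(t)-\omega t}{a(t)}\,dt$$
*for some measurable $(b,a):\mathbb R\to\mathcal K_A$.*

*(ii) $\mathcal N_{\{\theta\}}$ consists of the probability densities*
$$\exp\Big(-\frac{\omega z^2}{2\sigma_\theta^2}-\Phi(z)\Big),\qquad\Phi\text{ being }\Lambda_\theta\text{-Lipschitz}.$$
*If this set is non-empty, the choice $\Phi(z)=\Lambda_\theta|z|+\text{const}$ makes $|z|$ stochastically smallest.*

When $\omega=0$, each limit density is bounded below by some $ce^{-C|z|}$, so no limit is Gaussian.

When $\gamma_n=c/\sqrt n$ and $\theta_n\to\theta$, the limits of $S_n/\sqrt n$ are the densities $\exp(-x^2/(2\sigma_\theta^2)-\Phi(x))$ with $\Phi$ being $c\Lambda_\theta$-Lipschitz. Thus, as soon as $\kappa_\theta>0$, the condition $\sum_{k\le n}\gamma_k=o(\sqrt n)$ of the central limit theorem cannot be relaxed to $O(\sqrt n)$.

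## 4 Optimal mean square error

Let $c_A=\inf\{\int|z|^2\,\nu(dz):\nu\in\mathcal N_A\}$, with $\inf\emptyset=\infty$.

**Theorem 4.1.** *Assume H1–H4, with $\alpha<1/4$ if $\omega=0$. Then*
$$\inf\ \limsup_{n\to\infty}\ (n\gamma_n)^2\,\mathbb E\Big|\frac1n\sum_{k=1}^nf(X_k)-\pi(f)\Big|^2=c_A,$$
*where the infimum is over admissible algorithms approaching $A$. The constant $c_A$ is positive. It is finite if and only if $\omega>0$ or $f$ is steerable on $A$. If $d=1$ and $\omega=0$, then $c_{\{\theta\}}=\sigma_\theta^4/(2\kappa_\theta^2)$.*

When $\omega=0$, a convergent algorithm should therefore aim at a minimizer of $\sigma_\theta^2/\kappa_\theta$, rather than of $\sigma_\theta^2$. The next section shows that it can be much better not to converge at all.

## 5 Examples

### 5.1 The two-state chain

Take the kernels of the counter-example in Atchadé et al. (2011): $\mathsf X=\{-1,1\}$, and $P_\theta$ changes the state with probability $\theta\in[\delta,1-\delta]$. Let $f(x)=x$ and $\omega=0$. Then

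$$\hat f_\theta=\frac f{2\theta},\qquad\sigma_\theta^2=\frac{1-\theta}\theta,\qquad\kappa_\theta=\frac1{2\theta^2},\qquad c_{\{\theta\}}=2\theta^2(1-\theta)^2.$$

The worst limiting kernel is $P_{1/2}$, which produces independent draws. The slowest kernel $P_\delta$ ties for best with $P_{1-\delta}$.

Both endpoints have $\Lambda_\theta=\Lambda=1/(\delta(1-\delta))$. Set $\varrho=(1-\delta)^2/\delta^2$ and $s=\varrho^{-1/3}$. In Corollary 3.3(i), take $(b,a)=(-\kappa_\theta\operatorname{sign}z,\sigma_\theta^2)$, with $\theta=1-\delta$ when $\Lambda|z|\le s$ and $\theta=\delta$ otherwise. The density is proportional to

$$e^{-\Lambda|z|}\big\{1+(\varrho-1)\mathbb 1_{\Lambda|z|\le s}\big\},$$

and its second moment is at most $\Lambda^{-2}\{s^2+2/(\varrho(1-e^{-s}))\}$. Hence $c_\Theta/\min_\theta c_{\{\theta\}}=O(\delta^{4/3})$. Requiring the parameter to converge can cost an arbitrarily large factor.

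### 5.2 Circulating parameters

If $m=1$, then $\mathcal K_A$ is the closed convex hull of the sets $\mathcal K_{\{\theta\}}$, $\theta\in A$. Indeed, nearly optimal values of $\nabla\varphi(\theta)$ can be glued by a partition of unity, and every smooth function on $\mathbb R$ is a derivative.

This fails for $m=2$. Let $\pi$ be uniform on three points, let $f\ne0$ be real and centred, and let $\Theta=[-1,1]^2$ carry the supremum norm. Put

$$g_\theta=\big(\theta_1+2\theta_2-\theta_2^2/8,\ \ 2\theta_1+\theta_2+\theta_1\theta_2/4,\ \ 0\big),\qquad h_\theta=f+s\{g_\theta-\pi(g_\theta)\}.$$

For small $s>0$, the formula $P_\theta g=\pi(g)+(h_\theta-f)\pi(h_\theta g)/\pi(h_\theta^2)$ defines positive $\pi$-invariant kernels with $\hat f_\theta=h_\theta$.

The coordinatewise median of $\nabla g_\theta$ is $\mu(\theta)=(1,1+\theta_1/4)$, and

$$\pi(\|\nabla g_\theta-c\|_*)\ge\tfrac13\big(4+\|c-\mu(\theta)\|_*\big),$$

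with equality at $c=\mu(\theta)$. So $\kappa_\theta=4s/3$ for all $\theta$. But $\mu$ has circulation $1$ around the boundary of $\Theta$, which has length $8$. It therefore differs from any gradient by at least $1/8$ somewhere, and $\mathcal H_\Theta(1,0)\ge4s/3+s/24$. A moving parameter can thus produce a larger drift than any convergent one.

### 5.3 Random walk Metropolis

Let $\pi$ be a positive, continuously differentiable density on a Euclidean space, with

$$\lim_{|x|\to\infty}\frac x{|x|}\cdot\nabla\log\pi(x)=-\infty,\qquad\limsup_{|x|\to\infty}\frac x{|x|}\cdot\frac{\nabla\pi(x)}{|\nabla\pi(x)|}<0.$$

Let $P_\theta$ be the Metropolis kernel with increments $\mathcal N(0,\theta^2I)$, for $\theta\in\Theta=[\theta_-,\theta_+]$ and $0<\theta_-<\theta_+$. Then H1 holds with $V=(\pi/\sup\pi)^{-1/2}$; see Jarner and Hansen (2000) and, for the uniformity in $\theta$, Andrieu and Moulines (2006).

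**Proposition 5.1.** *These kernels satisfy H2. Let $f\in\mathcal L_{V^\alpha}$, $\alpha<1/2$, be centred, with components linearly independent in $L^2(\pi)$. Then H3 holds and $f$ is steerable on $\Theta$.*

So, for $\alpha<1/4$, tuning one scale in an arbitrarily short interval gives an optimal error of exact order $1/(n\gamma_n)$, for any finite family of such functions. With $\gamma_n=\log^{-2}(n+2)$ the error is $O(n^{-1}\log^2n)$. Diminishing adaptation, containment and the summability condition B2 of Atchadé et al. (2011) all still hold.

## 6 Proof of the main results

### 6.1 A decomposition

Set $q=1/\alpha>2$. By the Jensen and Hölder inequalities, H1 also holds for $V^\alpha$ and $V^{2\alpha}$, after increasing $\rho$ and $C$. For $\beta\in\{\alpha,2\alpha,1\}$ and any admissible algorithm,

$$\mathbb E[V^\beta(X_{n+j})\mid\mathcal F_n]\le\rho^jV^\beta(X_n)+C,\qquad\sup_n\mathbb E[V(X_n)]<\infty.\tag{3}$$

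Let $W_n=S_n+P_{\theta_n}\hat f_{\theta_n}(X_n)$ and $Z_n=\gamma_nW_n$. Since $\|Z_n-\gamma_nS_n\|_q\to0$, we may study $Z_n$. The Poisson equation gives

$$W_n-W_{n-1}=\xi_n+r_n,\tag{4}$$

where

$$\xi_n=\hat f_{\theta_{n-1}}(X_n)-P_{\theta_{n-1}}\hat f_{\theta_{n-1}}(X_{n-1}),\qquad r_n=(\hat f_{\theta_n}-\hat f_{\theta_{n-1}})(X_n).$$

The $\xi_n$ are martingale differences, bounded in $L^q$, with conditional covariance $\Gamma_{\theta_{n-1}}(X_{n-1})$. Moreover,

$$|r_n-G_{\theta_{n-1}}(X_n)(\theta_n-\theta_{n-1})|\le o(\gamma_n)V^\alpha(X_n).\tag{5}$$

If $N\gamma_n^2\le1$, then (3) and the Burkholder and Minkowski inequalities yield

$$\|W_{n+N}-W_n\|_q\le C\sqrt N,\qquad\mathbb E\big[|W_{n+N}-W_n|^2\mid\mathcal F_n\big]^{1/2}\le C_0\{\sqrt N+V^\alpha(X_n)\}.\tag{6}$$

H4 implies $\sum\gamma_n^2=\infty$. It also implies that, as $n\to\infty$ with $N\gamma_n^2\to0$,

$$\gamma_{n+N}/\gamma_n=1-(\omega/2+o(1))N\gamma_n^2.\tag{7}$$

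If $\omega>0$, then $\gamma_n\sim(\omega n)^{-1/2}$, and (4) gives

$$\sup_n\|Z_n\|_q<\infty.\tag{8}$$

### 6.2 Proofs for Section 3

#### Proof of Theorem 3.1: (i) implies (ii)

We prove more. For any admissible algorithm approaching $A$, every weak limit point of

$$\bar\nu_n=\sum_{k=2}^n\gamma_k^2\operatorname{Law}(Z_{k-1})\Big/\sum_{k=2}^n\gamma_k^2\tag{9}$$

satisfies (ii).

Take $\psi\in C_c^\infty(\mathbb R^d)$ and $\varphi\in C_c^\infty(\mathbb R^d\times\mathbb R^m)$, and put $\Psi_n=\psi(Z_n)+\gamma_n\varphi(Z_n,\theta_n)$. Write

$$Z_n=\tilde Z+\gamma_n(\xi_n+r_n),\qquad\tilde Z=(\gamma_n/\gamma_{n-1})Z_{n-1},\qquad u_n=(\theta_n-\theta_{n-1})/\gamma_n\in U.$$

By (7) and compactness of the supports,

$$\psi(\tilde Z)+\gamma_n\varphi(\tilde Z,\theta_{n-1})=\Psi_{n-1}-\tfrac\omega2\gamma_n^2Z_{n-1}\cdot\nabla\psi(Z_{n-1})+o(\gamma_n^2),$$

uniformly.

Now expand $\Psi_n$ around the $\mathcal F_{n-1}$-measurable point $(\tilde Z,\theta_{n-1})$, to second order in $\psi$ and first order in $\varphi$. The terms linear in $\xi_n$ have mean zero. The Taylor remainders have expectation $O(\gamma_n^{q\wedge3})=o(\gamma_n^2)$. Using (5) and $\|r_n\|_q=O(\gamma_n)$, and writing $(z,\theta)$ for $(Z_{n-1},\theta_{n-1})$, we obtain

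$$\frac{\mathbb E[\Psi_n-\Psi_{n-1}]}{\gamma_n^2}=\mathbb E\Big[\{G_\theta(X_n)^{\mathsf T}\nabla\psi(z)+\nabla_\theta\varphi(z,\theta)\}\cdot u_n+\tfrac12\operatorname{tr}\{\Gamma_\theta(X_{n-1})\nabla^2\psi(z)\}-\tfrac\omega2z\cdot\nabla\psi(z)\Big]+o(1).$$

Bound the scalar product with $u_n$ by the dual norm, and apply Lemma 7.1(ii). The right side is then at most $\mathbb E[F(Z_{n-1},\theta_{n-1})]+o(1)$, where

$$F(z,\theta)=\pi\big(\|G_\theta^{\mathsf T}\nabla\psi(z)+\nabla_\theta\varphi(z,\theta)\|_*\big)+\tfrac12\operatorname{tr}\{\Sigma_\theta\nabla^2\psi(z)\}-\tfrac\omega2z\cdot\nabla\psi(z).$$

Let $I(z)$ be the integrand in (ii), and fix $\varepsilon>0$. For each $z\in\operatorname{supp}\psi$, choose a compactly supported function of $\theta$ that is $\varepsilon$-optimal in (1) at $(\nabla\psi(z),\nabla^2\psi(z))$. It remains $2\varepsilon$-optimal near $z$. Outside $\operatorname{supp}\psi$ the zero function is optimal.

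Glue finitely many of these functions by a partition of unity in $z$. By convexity of the norm, the resulting $\varphi$ satisfies $F(z,\theta)\le I(z)+2\varepsilon$ for all $z$ and all $\theta\in A$. Since $F$ is bounded and uniformly continuous, and the algorithm approaches $A$,

$$\mathbb E[\Psi_n-\Psi_{n-1}]\le\gamma_n^2\{\mathbb E[I(Z_{n-1})]+2\varepsilon+o(1)\}.$$

Sum over $n$. As $\Psi_n$ is bounded and $\sum\gamma_n^2=\infty$, we get $\liminf\bar\nu_n(I)\ge-2\varepsilon$. The function $I$ is bounded and continuous, so the claim follows. ∎

#### Proof of Theorem 3.1: (ii) implies (iii)

The measurable maps from $\mathbb R^d$ to $\mathcal K_A$ form a convex, weakly compact subset of $L^2(\nu)$. The left side of (2) is affine and weakly continuous in $(b,a)$, and linear in $\psi$. Its maximum over $(b,a)$ is the integral in (ii). By the minimax theorem, a single map $(b,a)$ makes it non-negative for all $\psi$. Replacing $\psi$ by $-\psi$ gives (2). ∎

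#### Proof of Proposition 3.2

Here we use (iii) as the definition of $\mathcal N_A$, so the argument does not depend on the remaining implication.

By (1), $\mathcal K_{\{\theta\}}=B_\theta\times\{\Sigma_\theta\}$, where $B_\theta$ is symmetric with support function $y\mapsto\min_c\pi(\|G_\theta^{\mathsf T}y+c\|_*)$. Since $\pi(G_\theta)=0$, this seminorm vanishes exactly when $G_\theta^{\mathsf T}y=0$ a.e.

If $f$ is steerable, the average of finitely many of these seminorms is a norm. The corresponding average of the sets $\mathcal K_{\{\theta\}}$ lies in $\mathcal K_A$ and contains some $\{|b|\le\delta\}\times\{a_0\}$. Put

$$w(z)=\exp\big(-\eta\sqrt{1+|z|^2}\big),\qquad0<\eta\le\delta/|a_0|.\tag{10}$$

When $\omega=0$, the normalized density $w$ satisfies (2) with $a=a_0$ and $b=\frac12a_0\nabla\log w$.

If $f$ is not steerable, then $\mathcal H_A(\pm y,0)=0$ for some $y\ne0$, so $y\cdot b=0$ on $\mathcal K_A$. Suppose that (2) holds with $\omega=0$. The coefficients are bounded, so a cutoff extends (2) to $\psi(z)=\psi_0(y\cdot z)$ with $\psi_0\in C_c^\infty(\mathbb R)$. The image of $(y^{\mathsf T}ay)\nu$ under $z\mapsto y\cdot z$ is then a finite non-zero measure on $\mathbb R$ with zero second derivative. This is impossible. ∎

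#### Proof of Theorem 3.1: (iii) implies (i)

Let $\mathsf d$ be the bounded Lipschitz distance between laws. It is convex in each argument and at most $2$.

*Step 1: approximate attainment.* Take $\varepsilon>0$, and let $\nu'$, $(b',a')$ and $e$ be given by Lemma 7.4. Start from any admissible algorithm and any large deterministic time $n_0$. With $N_n$ from Lemma 7.3, set

$$n_{k+1}=n_k+N_{n_k},\qquad\tau_k=\gamma_{n_k}^2N_{n_k},\qquad\lambda_k=\gamma_{n_{k+1}}/\gamma_{n_k},\qquad\Delta_k=W_{n_{k+1}}-W_{n_k}.$$

Then $\tau_k\to0$, $\sum\tau_k=\infty$ and $\lambda_k=1-(\omega/2+o(1))\tau_k$. Between $n_k$ and $n_{k+1}$, run the cycle of Lemma 7.3 with target $(b',a')(Y_k)$, where

$$Y_0=Z_{n_0},\qquad Y_{k+1}=\lambda_kY_k+\gamma_{n_{k+1}}\Delta_k+\tau_ke(Y_k).$$

The sequence $Z_{n_k}$ obeys the same recursion without the last term. So $Y_k=Z_{n_k}$ if $\omega=0$. If $\omega>0$, the bound $|e|\le\omega\varepsilon/2$ gives $|Y_k-Z_{n_k}|\le\varepsilon+o(1)$, with a deterministic $o(1)$.

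By Lemma 7.5 or (8), $\sup_k\mathbb E|Y_k|<\infty$. By Lemma 7.3, the conditional mean and covariance of $Y_{k+1}-Y_k$ are

$$\tau_k\{b'(Y_k)+e(Y_k)-\omega Y_k/2\}\qquad\text{and}\qquad\tau_ka'(Y_k),$$

up to errors that are $o(\tau_k)$ in $L^1$. Also $\|\gamma_{n_{k+1}}\Delta_k\|_q\le C\sqrt{\tau_k}$ by (6). Lemma 7.6 shows that $Y_k$ converges in law to $\nu'$.

By (6) and (7), $Z_n-Z_{n_k}\to0$ in probability for $n_k\le n<n_{k+1}$. Thus

$$\limsup_n\mathsf d(\operatorname{Law}(Z_n),\nu)\le2\varepsilon.$$

Finally, for $n\ge n_0$, $\operatorname{dist}(\theta_n,A)$ never exceeds $\operatorname{dist}(\theta_{n_0},A)\vee\varepsilon_{n_0}$, and it is bounded by a deterministic sequence tending to zero.

*Step 2: exact attainment.* Call an algorithm *$j$-good at time $n$* if $\mathsf d(\operatorname{Law}(Z_n),\nu)\le1/j$ and $\operatorname{dist}(\theta_n,A)\le1/j$ a.s. We construct algorithms $\mathcal A_j$ and times $t_j\uparrow\infty$ such that $\mathcal A_j$ is $j$-good from $t_j$ on. Step 1 provides $\mathcal A_1$, and we take $t_1$ large.

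Given $\mathcal A_j$, choose successively $t_j=s_1<\dots<s_{j+1}=t_{j+1}$ so that the modification of $\mathcal A_j$ by Step 1, started at $s_i$ with $\varepsilon=1/(3j+3)$, is $(j+1)$-good from $s_{i+1}$ on. The algorithm $\mathcal A_{j+1}$ draws $i$ uniformly in $\{1,\dots,j\}$, independently of the past, and follows the $i$th modification. It agrees with $\mathcal A_j$ up to $t_j$ and is $(j+1)$-good from $t_{j+1}$ on.

At any time $n\in[t_j,t_{j+1}]$, all but at most one of the $j$ modifications are $j$-good. Hence, under $\mathcal A_{j+1}$,

$$\mathsf d(\operatorname{Law}(Z_n),\nu)\le3/j,\qquad\operatorname{dist}(\theta_n,A)\le j^{-1}\vee\varepsilon_{t_j}.$$

The algorithm that agrees with each $\mathcal A_j$ up to $t_j$ satisfies (i). ∎

#### Proof of Corollary 3.3

In the sense of distributions, (2) says that $\frac12(a\nu)'=(b-\omega z/2)\nu+c\,dz$ for some constant $c$. Test this identity against $\chi(z/R)$, where $\chi\ge0$ is a smooth bump. The terms involving $\nu$ are $o(R)$, so $c=0$.

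The derivative of $a\nu$ is a locally finite measure, so $a\nu$ has a locally bounded density $g$. It solves $g'=(2b-\omega z)g/a$, which gives the formula in (i). The converse follows by integration by parts.

For (ii), use $\mathcal K_{\{\theta\}}=[-\kappa_\theta,\kappa_\theta]\times\{\sigma_\theta^2\}$. The likelihood ratio of $|z|$ with respect to the claimed optimum is proportional to $e^{\Lambda_\theta t-\Phi(t)}+e^{\Lambda_\theta t-\Phi(-t)}$. This is non-decreasing in $t\ge0$, which gives the stochastic ordering. ∎

### 6.3 Proof of Theorem 4.1

Suppose that $\limsup\mathbb E|Z_n|^2=c<\infty$. The measures (9) are then tight. Any limit point belongs to $\mathcal N_A$ and has second moment at most $c$. Hence $c\ge c_A$.

Conversely, let $\nu\in\mathcal N_A$ have a finite second moment. If $\omega>0$, use the algorithm of Theorem 3.1; second moments converge by (8). If $\omega=0$, use Step 1 alone. Then $Z_n$ converges in law to $\nu'$, and $|Z_n|^2$ is uniformly integrable by Lemma 7.5, since $q>4$. By Lemma 7.4, the second moment of $\nu'$ is arbitrarily close to that of $\nu$.

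Condition (ii) is preserved under weak limits. It fails for $\delta_0$, as one sees by taking $\psi=-|z|^2$ near the origin. Hence $c_A>0$.

If $\omega>0$, the Gaussian law $\mathcal N(0,\Sigma_\theta/\omega)$, $\theta\in A$, belongs to $\mathcal N_A$, so $c_A<\infty$. If $\omega=0$, the criterion for finiteness follows from Proposition 3.2 and (10). Finally, the Laplace law of Corollary 3.3(ii) has second moment $2/\Lambda_\theta^2$. ∎

### 6.4 Proof of Proposition 5.1

Let $p_\theta$ be the increment density. Then

$$P_\theta g(x)=g(x)+\int p_\theta(z)\Big(1\wedge\frac{\pi(x+z)}{\pi(x)}\Big)\{g(x+z)-g(x)\}\,dz.$$

Since $(1\wedge\pi(x')/\pi(x))V^\beta(x')\le V^\beta(x)$, the integral defines a bounded linear map from $p\in L^1(dz)$ to operators on $\mathcal L_{V^\beta}$. The map $\theta\mapsto p_\theta$ is continuously differentiable in $L^1$, which proves H2.

If $y^{\mathsf T}\Sigma_\theta y=0$, then $y\cdot\hat f_\theta$ is $P_\theta(x,\cdot)$-a.s. constant for a.e. $x$. This measure has a component with positive density. So $y\cdot\hat f_\theta$ is a.e. constant, whence $y\cdot f=0$ a.e. and $y=0$. This proves H3.

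Suppose that $G_\theta^{\mathsf T}y=0$ a.e. for all $\theta\in\Theta$. Then $g=y\cdot\hat f_\theta\in L^2(\pi)$ does not depend on $\theta$. The Dirichlet form $\mathcal E_\theta=\pi(g\,(I-P_\theta)g)=\pi(g\;y\cdot f)$ is therefore constant on $\Theta$. For every $\theta>0$ we have $\mathcal E_\theta=\int p_\theta(z)D(z)\,dz$, with

$$D(z)=\tfrac12\int\{\pi(x)\wedge\pi(x+z)\}\{g(x+z)-g(x)\}^2dx.$$

The function $D$ is bounded, and it vanishes at infinity by dominated convergence. Hence $\mathcal E_\theta$ is real analytic on $(0,\infty)$ and tends to zero as $\theta\to\infty$. Being constant on an interval, it is identically zero. So $g$ is a.e. constant, and again $y=0$. ∎

## 7 Technical lemmas

H1–H4 are in force. The first lemma is a variant of Proposition 1.3.1 in Atchadé et al. (2011).

**Lemma 7.1.** *Consider an admissible algorithm.*

*(i) For $\beta\in\{\alpha,2\alpha\}$, $j\ge0$ and any $\mathcal F_n$-measurable function $g\in\mathcal L_{V^\beta}$,*
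$$|\mathbb E[g(X_{n+j})\mid\mathcal F_n]-\pi(g)|\le C|g|_{V^\beta}(\rho^j+\sqrt{\gamma_n})V^\beta(X_n).$$

*(ii) Let $(z,\theta)\mapsto g_{z,\theta}\in\mathcal L_{V^{2\alpha}}$ be continuous with compact support. For $i\in\{0,1\}$,*
$$\mathbb E[g_{Z_n,\theta_n}(X_{n+i})-\pi(g_{Z_n,\theta_n})]\to0.$$

*Proof.* (i) Assume $\pi(g)=0$. Let $l=j\wedge\lceil\gamma_n^{-1/2}\rceil$ and $t=n+j-l$. Then

$$\mathbb E[g(X_{t+l})\mid\mathcal F_t]=P_{\theta_t}^lg(X_t)+\sum_{i=0}^{l-1}\mathbb E\big[(P_{\theta_{t+i}}-P_{\theta_t})P_{\theta_t}^{l-1-i}g(X_{t+i})\mid\mathcal F_t\big].$$

By H1, H2 and (3), this is bounded by $C|g|_{V^\beta}(\rho^l+l\gamma_n)V^\beta(X_t)$. Now condition on $\mathcal F_n$.

(ii) Fix $j$. By (6), (7) and the compact support, $|g_{Z_n,\theta_n}-g_{Z_{n-j},\theta_{n-j}}|_{V^{2\alpha}}$ is bounded and tends to zero in probability. The variables $V^{2\alpha}(X_n)$ are uniformly integrable, so we may replace $(Z_n,\theta_n)$ by $(Z_{n-j},\theta_{n-j})$. By (i), the upper limit of the absolute value of the expectation is at most $C\rho^j$. Let $j\to\infty$. ∎

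Let $B\subset\Theta$ be compact and convex, with an interior point $\theta^\circ$. A *plan* of duration $T$ consists of measurable maps $u_t:\mathsf X\to U$, piecewise constant in $t\in[0,T]$ with finitely many pieces, and a path $\vartheta$ in the interior of $B$ with $\dot\vartheta(t)=\pi(u_t)$. Its *value* is

$$\frac1T\int_0^T\big(\pi(G_{\vartheta(t)}u_t),\ \Sigma_{\vartheta(t)}\big)\,dt.$$

A *loop* is a plan that starts and ends at $\theta^\circ$.

**Lemma 7.2.** *For each $\varepsilon>0$ and all large $T$, there are finitely many loops of duration $T$ such that every point of $\mathcal K_B$ is within $\varepsilon$ of one of their values.*

*Proof.* Loops can be repeated and concatenated, so the closure $\mathcal K'$ of their set of values is compact and convex. We show that $\mathcal K_B\subset\mathcal K'$. Fix $(y,M)$, and let $h$ be the maximum of $y\cdot b+\frac12\operatorname{tr}(Ma)$ on $\mathcal K'$. For $\theta$ in the interior of $B$, define

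$$\varphi_0(\theta)=\sup\int_0^T\big\{y\cdot\pi(G_{\vartheta(t)}u_t)+\tfrac12\operatorname{tr}(M\Sigma_{\vartheta(t)})-h\big\}\,dt,$$

the supremum being over plans of any duration from $\theta$ to $\theta^\circ$.

The integrand is bounded, and its integral over a loop is non-positive. Any two interior points $\theta,\theta'$ are joined by a plan of duration $\|\theta-\theta'\|$ with constant $u$. Hence $\varphi_0$ is finite and Lipschitz.

At a point where $\varphi_0$ is differentiable, consider plans that begin by using a given map $u$ for a short time. This gives

$$\pi\big(\{G_\theta^{\mathsf T}y+\nabla\varphi_0(\theta)\}\cdot u\big)+\tfrac12\operatorname{tr}(M\Sigma_\theta)\le h.$$

Maximizing over $u$, we see that the expression in braces in (1), with $\varphi=\varphi_0$, is at most $h$ a.e. in $B$.

For $s<1$, the function $s^{-1}\varphi_0(\theta^\circ+s(\theta-\theta^\circ))$ is defined on a neighbourhood of $B$. Mollify it, then let the mollification radius tend to zero and $s$ tend to one. Jensen's inequality and the uniform continuity of $G_\theta$ and $\Sigma_\theta$ give $\mathcal H_B(y,M)\le h$. Thus $\mathcal K_B\subset\mathcal K'$.

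Finally, take finitely many loops whose values are $\varepsilon/2$-dense in $\mathcal K'$. Repeat each as often as it fits in $[0,T]$, and use $u=0$ for the remaining time. ∎

**Lemma 7.3.** *There are $\varepsilon_n\downarrow0$ and integers $N_n$, with $\gamma_nN_n\to\infty$ and $\gamma_n^2N_n\to0$, such that the following holds for large $n$. Given an admissible algorithm up to time $n$ and an $\mathcal F_n$-measurable target $(b,a)\in\mathcal K_A$, one can continue it admissibly for $N=N_n$ steps so that $\Delta=W_{n+N}-W_n$ satisfies*

$$|\mathbb E[\Delta\mid\mathcal F_n]-\gamma_nNb|\le\varepsilon_n\{\gamma_nN+V^\alpha(X_n)\},$$
$$|\operatorname{Cov}(\Delta\mid\mathcal F_n)-Na|\le\varepsilon_nNV^{2\alpha}(X_n).$$

*During this cycle the distance from the parameter to $A$ is at most $\operatorname{dist}(\theta_n,A)\vee\varepsilon_n$. At its end the distance is at most $\varepsilon_n$.*

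*Proof.* First fix $\varepsilon\in(0,1)$. Constants $C$ do not depend on $\varepsilon$, and $o(1)$ denotes deterministic quantities that vanish as $n\to\infty$ for fixed $\varepsilon$.

*Construction.* Let $B=\{\theta\in\Theta:\operatorname{dist}(\theta,A)\le\varepsilon\}$. It is convex with non-empty interior, and $\mathcal K_A\subset\mathcal K_B$. Take the loops of Lemma 7.2, with $T\ge1/\varepsilon$. Choose $\eta>0$ such that their $2\eta$-neighbourhoods lie in $B$, and such that $G_\theta$ and $\Gamma_\theta$ vary by at most $\varepsilon$, in their respective norms, over distances $3\eta$. Set

$$N=\lceil(T+\operatorname{diam}\Theta+1)/\gamma_n\rceil,\qquad h=\gamma_{n+N},\qquad L=\lfloor T/h\rfloor,\qquad n'=n+N-L.$$

By (7), $h\sim\gamma_n$. Between $n$ and $n'$, move the parameter along a segment to $\theta^\circ$, by steps of size at most $h$. Select a loop whose value is within $\varepsilon$ of $(b,a)$. For $1\le j\le L$, put

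$$\theta_{n'+j}=\theta_{n'+j-1}+h\,u_{jh}(X_{n'+j}),$$

with one safeguard. Once

$$D_j=h\sum_{i\le j}\{u_{ih}(X_{n'+i})-\pi(u_{ih})\}$$

has exceeded $\eta$ in norm, use the increments $h\,\pi(u_{jh})$ at all later steps. Then $\|\theta_{n'+j}-\vartheta(jh)\|\le\eta+o(1)\le2\eta$ surely. The continuation is therefore admissible, and the claims on the distance to $A$ hold by convexity.

*The safeguard is rarely used.* Let $E$ be the event that it is triggered, and let $v=V^\alpha(X_n)$. On each piece of the loop, apply (4) to the bounded function $u_t-\pi(u_t)$ in place of $f$. Conditionally on $\mathcal F_n$, the maximum of the martingale has mean $O(\sqrt L)v$ by Doob's inequality. So has the maximum of the boundary terms, by (3) with $\beta=2\alpha$. The terms $r$ contribute $O(L\gamma_n)v$. Hence $\mathbb P(E\mid\mathcal F_n)\le o(1)v$. By Cauchy–Schwarz and (3),

$$\mathbb E[\mathbb 1_EV^\alpha(X_{n'+j})\mid\mathcal F_n]\le C\,\mathbb P(E\mid\mathcal F_n)^{1/2}+\rho^{(n'-n)/2}v=o(1)v.$$

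*Mean.* Outside $E$, $r_{n'+j}$ differs from $h(G_{\vartheta(jh)}u_{jh})(X_{n'+j})$ by at most $C\varepsilon hV^\alpha(X_{n'+j})$. At every step $i$ of the cycle, $|r_i|\le ChV^\alpha(X_i)$. Using (3) and Lemma 7.1(i), we obtain

$$\Big|\mathbb E[\Delta\mid\mathcal F_n]-h\sum_{j\le L}\pi(G_{\vartheta(jh)}u_{jh})\Big|\le C(\varepsilon T+1)+o(1)v.$$

The Riemann sum is within $\varepsilon T+o(1)$ of $Tb$. Since $1\le\varepsilon T$, it follows that

$$|\mathbb E[\Delta\mid\mathcal F_n]-\gamma_nNb|\le C\varepsilon\gamma_nN+o(1)v.$$

*Covariance.* The sums of the $\xi_i$ and of the $r_i$ over the cycle have conditional $L^2$ norms at most $C\sqrt Nv$ and $CN\gamma_nv=o(\sqrt N)v$. So, up to $o(N)v^2$, the conditional covariance of $\Delta$ is

$$\sum_{i=n}^{n+N-1}\mathbb E[\Gamma_{\theta_i}(X_i)\mid\mathcal F_n].$$

The first $N-L\le C\varepsilon N$ terms contribute at most $C\varepsilon Nv^2$. In the others, replace $\theta_{n'+j}$ by $\vartheta(jh)$ and apply Lemma 7.1(i). The total is within $(C\varepsilon+o(1))Nv^2$ of $Na$.

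To conclude, let $\varepsilon$ decrease to zero with $n$, so slowly that the $o(1)$ terms remain below $\varepsilon$ and $\gamma_nT\to0$. ∎

**Lemma 7.4.** *Let $\nu$ satisfy (iii) of Theorem 3.1, and let $\varepsilon>0$. There are smooth maps $(b',a'):\mathbb R^d\to\mathcal K_A$ and $e:\mathbb R^d\to\mathbb R^d$ with $|e|\le\omega\varepsilon/2$, and a law $\nu'$ with $\mathsf d(\nu',\nu)\le\varepsilon$, such that (2) holds for $\nu'$ with coefficients $(b'+e,a')$.*

*If $\omega=0$, one can also ensure that*
$$\limsup_{|z|\to\infty}z\cdot b'(z)/|z|<0,\tag{11}$$
*and that the second moment of $\nu'$ is within $\varepsilon$ of that of $\nu$, when the latter is finite.*

*Proof.* Let $k$ be a smooth probability density supported in a small centred ball, of radius at most $\varepsilon$. A mixture of solutions of (2) is again a solution, with pointwise convex combinations of the coefficients.

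*Case $\omega>0$.* By mixing $\nu$ with a small multiple of $\mathcal N(0,\Sigma_\theta/\omega)$, $\theta\in A$, we may assume that it has full support. Let $\nu'$ have the density $p=\nu*k>0$, and set

$$b'=\frac{(b\nu)*k}p,\qquad a'=\frac{(a\nu)*k}p,\qquad e(z)=\frac\omega{2p(z)}\int(z-x)k(z-x)\,\nu(dx).$$

Convolving the equation (2) with $k$ proves the claim.

*Case $\omega=0$.* By Proposition 3.2, we have $\delta$, $a_0$ and the function $w$ of (10). Write $\mathsf L\psi=b\cdot\nabla\psi+\frac12\operatorname{tr}(a\nabla^2\psi)$. For $R\ge1$, let $\chi(z)=\chi_1(z/R)$ be a smooth cutoff with values in $[0,1]$, equal to one for $|z|\le R$ and zero for $|z|\ge2R$. Applying (2) to $\chi\{\psi-\psi(0)\}$ gives

$$\int\chi\,\mathsf L\psi\,d\nu=-\int\Big\{\nabla\chi\cdot a\nabla\psi+\mathsf L\chi(z)\int_0^1z\cdot\nabla\psi(tz)\,dt\Big\}\nu(dz)=-\int\nabla\psi\cdot dJ.$$

Here $J$ is a vector measure supported in $\{|z|\le2R\}$, with total variation at most $C\nu(|z|\ge R)$.

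We cancel this flux by adding a small mass. Choose $C_1$ with $k\le\delta C_1w/2$, and set

$$g=C_1(|J|+R^{-3}\delta_0)*w,\qquad b_0=\tfrac12a_0\nabla\log g+\frac{J*k}g.$$

Then $|b_0|\le\delta$, and

$$\int\{b_0\cdot\nabla\psi+\tfrac12\operatorname{tr}(a_0\nabla^2\psi)\}\,g\,dz=\int\nabla\psi\cdot(J*k)\,dz.$$

Hence the positive function $p=(\chi\nu)*k+g$ satisfies (2) with the smooth, $\mathcal K_A$-valued coefficients

$$(b',a')=\frac{((b,a)\chi\nu)*k+(b_0,a_0)g}p.$$

As $|z|\to\infty$, $b'(z)=-\frac\eta2a_0z/|z|+o(1)$, which gives (11).

Let $\nu'$ be $p$ normalized. We have

$$\int g\le C\{\nu(|z|\ge R)+R^{-3}\},\qquad\int|z|^2g\le CR^2\{\nu(|z|\ge R)+R^{-3}\},$$

with $C$ independent of $R$. So $\nu'\to\nu*k$ as $R\to\infty$, with convergence of second moments if that of $\nu$ is finite. It remains to take the support of $k$ small and then $R$ large. ∎

**Lemma 7.5.** *If $\omega=0$, the algorithm of Step 1 satisfies $\sup_n\mathbb E|Z_n|^s<\infty$ for every $s\in[1,q/2)$.*

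*Proof.* Set $v_k=V^\alpha(X_{n_k})$ and $Q_k=|W_{n_k}|+Kv_k$, where $K=4C_0+2$ and $C_0$ comes from (6). Abbreviate $\gamma=\gamma_{n_k}$ and $N=N_{n_k}$, so that $1\ll\gamma N\ll\sqrt N\ll1/\gamma$. We claim that, for some $c,R>0$ and all $k\ge k_0$,

$$\mathbb E[Q_{k+1}-Q_k\mid\mathcal F_{n_k}]\le-c\gamma N+\frac2\gamma\mathbb 1\{Q_k<2R/\gamma\}.\tag{12}$$

By (3) and (6), the left side is at most $C_0(\sqrt N+v_k)+C-Kv_k/2$. If $v_k\ge\sqrt N$, this is at most $C-\sqrt N$, and (12) holds. If $v_k<\sqrt N$, it is at most $1/\gamma$, which suffices when $Q_k<2R/\gamma$.

In the remaining case $|W_{n_k}|\ge R/\gamma$. Use the inequality

$$|x+\Delta|\le|x|+\frac{x\cdot\Delta}{|x|}+\frac{|\Delta|^2}{2|x|},$$

together with (6), (11) and Lemma 7.3. For some $c_0>0$ and all large $R$, the left side of (12) is at most

$$\gamma N\big(-c_0+\varepsilon_{n_k}+2C_0^2/R\big)+C+(\varepsilon_{n_k}-K/2)v_k.$$

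Taking $R$ and $k_0$ large proves (12).

Let $D_i=Q_{i+1}-\mathbb E[Q_{i+1}\mid\mathcal F_{n_i}]$. Sum (12) from the last index $j\in[k_0,k]$ at which the indicator equals one, or from $k_0$ if there is none. Since $\gamma_n$ decreases,

$$Q_k\le Q_{k_0}+\frac{2R+2}\gamma+M_k,\qquad M_k=\max_{k_0\le j\le k}\Big\{\sum_{i=j}^{k-1}D_i-c\gamma(n_k-n_j)\Big\}.$$

By (3) and (6), $\|D_i\|_q\le C\sqrt{n_{i+1}-n_i}$. The Burkholder and Doob inequalities then give

$$\Big\|\max_{j:\,n_k-n_j\le l}\Big|\sum_{i=j}^{k-1}D_i\Big|\Big\|_q\le C\sqrt l.$$

Split the range of $n_k-n_j$ at the points $2^ix/\gamma^2$, $i\ge0$. Markov's inequality yields

$$\mathbb P(\gamma M_k>x)\le C\sum_{i\ge0}(2^ix)^{-q/2}\le Cx^{-q/2}.$$

This proves the bound at the times $n_k$, and (6) extends it to all $n$. ∎

The last lemma collects standard facts on diffusion approximation.

**Lemma 7.6.** *Let $\mu$ be a smooth vector field of at most linear growth, and let $a$ be smooth, bounded and uniformly positive definite. Suppose that the law $\nu'$ satisfies*
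$$\int\{\mu\cdot\nabla\psi+\tfrac12\operatorname{tr}(a\nabla^2\psi)\}\,d\nu'=0\qquad\text{for all }\psi\in C_c^\infty.$$
*Let $\tau_k\to0$ with $\sum\tau_k=\infty$, and let $\{Y_k\}$ be adapted and bounded in $L^1$. Assume that*

*(a) the conditional mean and covariance of $Y_{k+1}-Y_k$ are $\tau_k\mu(Y_k)$ and $\tau_ka(Y_k)$, up to $o(\tau_k)$ in $L^1$;*

*(b) $|Y_{k+1}-Y_k|\le C\tau_k(1+|Y_k|)+\zeta_k$, with $\|\zeta_k\|_q\le C\sqrt{\tau_k}$.*

*Then $Y_k$ converges in law to $\nu'$.*

*Proof.* The martingale problem for $(\mu,a)$ is well posed. Its semigroup $\{T_t\}$ is strong Feller and irreducible. By Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17), $\nu'$ is invariant. By Doob's theorem (Da Prato and Zabczyk, 1996, Theorem 4.2.1), $T_t(z,\cdot)\to\nu'$ for every $z$. The strong Feller property makes this convergence locally uniform in $z$, hence uniform over tight families of initial laws.

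Take a subsequence along which $Y_k$ converges in law, and fix $t>0$. Let $k'$ be the largest index with $\tau_{k'}+\dots+\tau_{k-1}\ge t$. Along a further subsequence, $Y_{k'}$ converges to a law $\nu_t$ in the compact closure of $\{\operatorname{Law}(Y_j)\}$. Interpolate $Y_{k'},Y_{k'+1},\dots$ as a step process with holding times $\tau_j$.

We apply Theorem 7.4.1 of Ethier and Kurtz (1986). It gives convergence to the solution of a well-posed martingale problem with continuous coefficients under two conditions, on bounded time intervals and up to the exit from any ball.

- The predictable drift and covariation approach $\int\mu(Y)$ and $\int a(Y)$ uniformly in probability. This follows from (a).
- The maximal jumps of the process and of its drift vanish in $L^2$, and those of the covariation in $L^1$. This follows from (b) and Jensen's inequality, because $\sum\tau_j^{q/2}\to0$ over such an interval.

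The limit of $Y_k$ is therefore $\nu_tT_t$. Letting $t\to\infty$ identifies it with $\nu'$. ∎
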